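# A SHORT PROOF OF ROBUSTNESS FOR ESTIMATORS ON STATIONARY OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

Papantoni-Kazakos and Gray showed that, on Polish spaces, a sequence of continuous estimators which is continuous in Hampel's sense at a stationary ergodic process is robust there with respect to the $\bar\rho$ distance. We prove this by applying Markov's inequality to a single test function supplied by the mean ergodic theorem. Under the same hypotheses the proof gives more: a stationary process yields nearly the same estimate distributions, at every sample size, as soon as one of its finite-dimensional distributions, of sufficiently high order, is close enough in the Prohorov sense to that of the ergodic process.

*AMS subject classifications.* Primary 62G35; secondary 60B10, 60G10.
*Key words and phrases.* Qualitative robustness, stationary processes, Prohorov distance, mean ergodic theorem.

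**1. Introduction.** Hampel (1971) called a sequence of estimators robust if a small change in the law of the observations causes a change in the law of the estimate that is small uniformly in the sample size. For independent, identically distributed (i.i.d.) observations he derived robustness from continuity. Papantoni-Kazakos and Gray (1979, Theorem 5.1 and Corollary 5.2) extended the result to a stationary ergodic process $\mu$ and stationary perturbations $\nu$, measured by the generalized Ornstein distance $\bar\rho$.

Their proof first shows that the sample distributions converge under $\mu$, and constructs a limit for the estimators by the Cantor intersection theorem. It then joins $\mu$ to $\nu$ by an optimal pair process, shows that close samples have close sample distributions, and reaches robustness through an auxiliary condition (B). Small samples require a further argument with compact sets.

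Later work follows two main lines. One compares the two samples in their entirety, as in the resistance approach of Boente, Fraiman and Yohai (1987) and the theorem of Strohriegl and Hable (2016). To obtain the theorem in this way one needs a law of large numbers for the sample distributions under $\mu$, and then a comparison of samples of every length to carry it over to $\nu$. The other line, following Huber (1981), starts from a law of large numbers that is uniform, or locally uniform, in $\nu$. Zähle (2015, 2016) verifies such laws under mixing conditions, which are not available here. Cox (1981) also gave a Hampel theorem for stationary ergodic processes, under a different definition of robustness. We know that report only from the account in Strohriegl (2017), and cannot exclude an overlap with the Prohorov form of our statement.

In this paper the law of large numbers and its transfer to $\nu$ are replaced by one inequality (Lemma 3.1). We find a bounded continuous function $g\ge 0$ of finitely many coordinates whose mean is small under $\mu$, but is at least $1$ under every stationary process whose $k$th order distribution is far from that of $\mu$. The sample process is itself stationary, so Markov's inequality bounds the chance of a bad sample by $\int g\,d\nu+O(1/n)$. The theorem follows in a few lines. No pair process, pointwise ergodic theorem, compactness argument or limit of the estimators is needed, and $\bar\rho$ enters only because it dominates the squared Prohorov distance.

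Several ingredients have precedents. The closest to Lemma 3.1 is Lemma 2 of Ryabko (2009), who, for hypothesis testing on finite alphabets, bounds the deviation of a long sample by the deviations of its short windows. Continuous functionals of ergodic averages also appear in the classical proofs that the ergodic measures form a $G_\delta$ (compare Parthasarathy (1961)). The existence of $g$ is an explicit counterpart of Choquet's (1969) lemma that slices form a neighborhood base at an extreme point of a compact convex set. The passage from concentration to robustness is the usual one (Huber (1981)), and small samples are treated by continuous mapping, as in Zähle (2016, Theorem 2.5).

**2. Preliminaries.** The alphabet $(\Omega,\rho)$ and the parameter space $(\Lambda,d)$ are complete separable metric spaces. A process is a probability measure $\nu$ on the space $\Omega^\infty$ of two-sided sequences, and $\nu^n$ is the law of $x^n=(x_0,\dots,x_{n-1})$. Let $T$ be the shift, $\mathcal M_s$ the class of stationary processes, and $\mathcal M_e$ the class of stationary ergodic processes. We write $\nu(f)=\int f\,d\nu$ and $\|f\|=\sup|f|$. A function on $\Omega^\ell$ is also regarded as a function of longer strings, through the coordinates $x_0,\dots,x_{\ell-1}$.

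Give $\Omega^n$ the metric $\rho_n(x^n,y^n)=n^{-1}\sum_{i<n}\rho(x_i,y_i)$. The $\bar\rho$ distance is

$$\bar\rho(\mu,\nu)=\sup_n\,\inf_p\,p(\rho_n),$$

where $p$ runs over the measures on $\Omega^n\times\Omega^n$ with marginals $\mu^n$ and $\nu^n$.

For a set $F$ in a metric space, let $F^\gamma$ consist of the points at distance less than $\gamma$ from $F$. The Prohorov distance between probability measures $\alpha$ and $\beta$ is the infimum of those $\gamma>0$ for which

$$\alpha(F)\le\beta(F^\gamma)+\gamma\quad\text{and}\quad\beta(F)\le\alpha(F^\gamma)+\gamma,\qquad\text{all Borel }F.$$

It is denoted by $\Pi_n$ on $\Omega^n$ and by $\Pi_d$ on $\Lambda$. We recall the reason for the familiar inequality

$$\Pi_n(\mu^n,\nu^n)^2\le\bar\rho(\mu,\nu),\qquad\text{all }n. \tag{2.1}$$

If $\bar\rho(\mu,\nu)<\gamma^2$, some $p$ has $p(\rho_n)<\gamma^2$. Then $\mu^n(F)\le\nu^n(F^\gamma)+p(\rho_n\ge\gamma)\le\nu^n(F^\gamma)+\gamma$, and likewise with $\mu$ and $\nu$ exchanged.

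The proof of the theorem quotes two textbook facts and nothing else.

(P) On a separable metric space the Prohorov distance generates the weak topology, that is, the coarsest topology in which $\alpha\mapsto\alpha(f)$ is continuous for each bounded continuous $f$ (Billingsley (1968), Appendix III).

(E) If $\mu\in\mathcal M_e$ and $f$ is bounded and measurable, then $m^{-1}\sum_{i<m}f\circ T^i\to\mu(f)$ in $L^1(\mu)$. This is the mean ergodic theorem (Walters (1982), Section 1.6).

**3. Sample distributions.** Given $x^n\in\Omega^n$, let $\bar x$ be its periodic extension, $\bar x_i=x_{i\bmod n}$. The sample process $\mu_{x^n}$ of Papantoni-Kazakos and Gray is defined by

$$\mu_{x^n}(f)=n^{-1}\sum_{i=0}^{n-1}f(T^i\bar x). \tag{3.1}$$

It is stationary because $T^n\bar x=\bar x$. By (3.1) and (P), its $k$th order distribution $\mu^k_{x^n}$ depends continuously on $x^n$. Hence the set of bad samples

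$$B_n(k,\gamma)=\{x^n:\Pi_k(\mu^k_{x^n},\mu^k)\ge\gamma\}$$

is closed, and in particular measurable.

LEMMA 3.1. *Let $\mu\in\mathcal M_e$, $k\ge1$ and $\gamma,\eta>0$. There are an integer $\ell$ and a bounded continuous $g\ge0$ on $\Omega^\ell$ such that $\mu(g)<\eta$ and*

$$\nu^n(B_n(k,\gamma))\le\nu(g)+\ell\|g\|/n,\qquad\text{all }\nu\in\mathcal M_s,\ n\ge1. \tag{3.2}$$

PROOF. By (P), the open $\Pi_k$-ball of radius $\gamma$ about $\mu^k$ contains a set $\{\alpha:|\alpha(f_j)-\mu(f_j)|<1,\ j=1,\dots,r\}$, with $f_1,\dots,f_r$ bounded and continuous on $\Omega^k$. Subtracting constants, we may suppose that $\mu(f_j)=0$. Put

$$g=\sum_{j=1}^r\Big|\,m^{-1}\sum_{i=0}^{m-1}f_j\circ T^i\Big|,\qquad \ell=k+m-1,$$

and use (E) to fix $m$ so large that $\mu(g)<\eta$.

Every stationary $\lambda$ satisfies $\lambda(g)\ge\sum_j|\lambda(f_j)|$. Taking $\lambda=\mu_{x^n}$, we see that $\mu_{x^n}(g)\ge1$ for $x^n\in B_n(k,\gamma)$. Markov's inequality therefore gives

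$$\nu^n(B_n(k,\gamma))\le n^{-1}\sum_{i=0}^{n-1}\int g(T^i\bar x)\,d\nu^n(x^n).$$

For $i\le n-\ell$ the integrand is $g(x_i,\dots,x_{i+\ell-1})$, whose integral is $\nu(g)$ by stationarity. Fewer than $\ell$ terms remain, and each is at most $\|g\|$. This proves (3.2). $\square$

**4. Sequences of estimators.** An estimator sequence $\{S_n\}$ consists of measurable maps $S_n:\Omega^n\to\Lambda$. Under a process $\nu$ the estimate has law $\nu^nS_n^{-1}$. The following two definitions are those of Papantoni-Kazakos and Gray.

DEFINITION. $\{S_n\}$ is *continuous at* $\mu$ if to each $\varepsilon>0$ there correspond integers $k,n_0$ and a $\gamma>0$ such that $d(S_n(x^n),S_m(y^m))<\varepsilon$ whenever

$$n,m\ge n_0,\qquad \Pi_k(\mu^k_{x^n},\mu^k)<\gamma,\qquad \Pi_k(\mu^k_{y^m},\mu^k)<\gamma.$$

DEFINITION. $\{S_n\}$ is *robust for* $\mathcal M\subset\mathcal M_s$ *at* $\mu$ if to each $\varepsilon>0$ there corresponds a $\delta>0$ such that every $\nu\in\mathcal M$ with $\bar\rho(\mu,\nu)<\delta$ satisfies $\Pi_d(\mu^nS_n^{-1},\nu^nS_n^{-1})<\varepsilon$ for all $n$.

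**5. Robust sequences.** We can now prove the main result.

THEOREM 5.1. *Let $\mu\in\mathcal M_e$, and suppose that*

(i) *each $S_n$ is a continuous function on $\Omega^n$;*

(ii) *$\{S_n\}$ is continuous at $\mu$.*

*Then for every $\varepsilon>0$ there are an integer $N$ and a $\delta>0$ such that, for all $\nu\in\mathcal M_s$,*

$$\Pi_N(\mu^N,\nu^N)<\delta\quad\Longrightarrow\quad\sup_{n\ge1}\Pi_d(\mu^nS_n^{-1},\nu^nS_n^{-1})\le\varepsilon. \tag{5.1}$$

*In particular, $\{S_n\}$ is robust at $\mu$ for $\mathcal M_s$, and hence for $\mathcal M_e$.*

COMMENTS. The hypotheses are exactly those of Papantoni-Kazakos and Gray, and the last sentence is their Theorem 5.1 together with their Corollary 5.2. Only the case $m=n$ of (ii) will be used.

PROOF. Take $k,n_0,\gamma$ from (ii), and let $G_n$ be the complement of $B_n(k,\gamma)$. Take $g$ and $\ell$ from Lemma 3.1 with $\eta=\varepsilon/2$, and fix an integer $N\ge\max(n_0,\ \ell,\ 2\ell\|g\|/\varepsilon)$. Consider the finitely many conditions

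$$\nu(g)<\varepsilon/2,\qquad \Pi_d(\mu^nS_n^{-1},\nu^nS_n^{-1})<\varepsilon\quad(n<N). \tag{5.2}$$

They hold at $\nu=\mu$. Their left sides are continuous functions of $\nu^N$ by (P), since $g$ is bounded and continuous on $\Omega^N$, and by (i) so is $h\circ S_n$ for each bounded continuous $h$ on $\Lambda$. Thus there is a $\delta>0$ such that $\Pi_N(\mu^N,\nu^N)<\delta$ implies (5.2). This settles $n<N$.

Let $\nu\in\mathcal M_s$ satisfy (5.2), and let $n\ge N$. By (3.2), both $\mu^n(G_n)$ and $\nu^n(G_n)$ exceed $1-\varepsilon$. By (ii), any two points of $S_n(G_n)$ are less than $\varepsilon$ apart. So a Borel set $F\subset\Lambda$ either misses $S_n(G_n)$, in which case $\mu^nS_n^{-1}(F)<\varepsilon$, or has $F^\varepsilon\supset S_n(G_n)$, in which case $\nu^nS_n^{-1}(F^\varepsilon)>1-\varepsilon$. In both cases

$$\mu^nS_n^{-1}(F)\le\nu^nS_n^{-1}(F^\varepsilon)+\varepsilon .$$

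The same holds with $\mu$ and $\nu$ exchanged, which proves (5.1).

Finally, by (2.1) the left side of (5.1) holds whenever $\bar\rho(\mu,\nu)<\delta^2$. As $\varepsilon$ is arbitrary, robustness follows. $\square$

Papantoni-Kazakos and Gray point out that their formulation falls slightly short of Hampel's in the i.i.d. case when $\rho$ is unbounded. The form (5.1) includes it directly.

COROLLARY 5.1. *Let $\mu$ be i.i.d., and assume* (i) *and* (ii). *For every $\varepsilon>0$ there is a $\delta>0$ such that each i.i.d. $\nu$ with $\Pi_1(\mu^1,\nu^1)<\delta$ satisfies $\Pi_d(\mu^nS_n^{-1},\nu^nS_n^{-1})\le\varepsilon$ for all $n$.*

PROOF. An i.i.d. process is ergodic, so (5.1) applies. For fixed $N$ the product measure $\nu^N$ is a weakly continuous function of $\nu^1$ (Billingsley (1968), Theorem 3.2). $\square$

**6. Discussion and applications.** Let $S$ be a weakly continuous map from the probability measures on $\Omega^k$ into $\Lambda$, and set $S_n(x^n)=S(\mu^k_{x^n})$. Condition (i) holds because $\mu^k_{x^n}$ is continuous in $x^n$, and (ii) holds by the continuity of $S$ at $\mu^k$. Such estimators therefore satisfy (5.1) at every $\mu\in\mathcal M_e$.

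Two examples clarify the scope of (5.1). In both, $\Omega=\{0,1\}$ with the discrete metric.

First, (5.1) covers perturbations that are far from $\mu$ in the $\bar\rho$ sense. Let $\mu$ be fair coin tossing, and let $\nu$ repeat a block of $N$ fair tosses periodically. Then $\nu$ is stationary and $\nu^N=\mu^N$. However, $\nu$ is carried by $2^N$ sequences $y$, and for each of them $\rho_n(x^n,y^n)\to\frac12$ for $\mu$-almost every $x$. Hence $\bar\rho(\mu,\nu)\ge\frac12$, however large $N$ may be.

Second, (5.1) can fail if $\mu$ is stationary but not ergodic. Let $\mu$ give mass $\frac12$ to each of the two constant sequences. Let $S_n$ be the sample mean, which satisfies (i) and (ii) with $k=1$. Let $\nu_t$ be the stationary Markov chain that changes state with probability $t\in(0,1)$ at each step. For every $N$ we have $\nu_t^N\to\mu^N$ as $t\to0$. Yet for fixed $t$ the sample mean tends to $\frac12$ under $\nu_t$, while under $\mu$ it is always $0$ or $1$. Thus $\Pi_d(\mu^nS_n^{-1},\nu_t^nS_n^{-1})\to\frac12$ as $n\to\infty$.
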